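# A Dichotomy for Geometric Bin Packing with Prescribed Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

In $d$-dimensional bin packing, boxes must be packed into the minimum number of unit cubes. We consider axis-parallel packing without rotations, with $d$ fixed. Bansal, Lodi and Sviridenko proved that the two-dimensional problem has an asymptotic polynomial time approximation scheme (APTAS) when every bin must be separable by guillotine cuts, although the unrestricted problem has none unless P = NP.

We show that guillotine cuts mark the exact boundary. A *pattern* prescribes, for every two items in a bin, an axis along which they are separated. Fix any nonempty family of allowed patterns, finite or infinite. If all its patterns are guillotine, the packing problem has an APTAS and its configuration LP is asymptotically exact. If even one pattern is not guillotine, the LP has an asymptotic gap, and there is no APTAS unless P = NP. The scheme depends on a finite description of the family, which always exists but which we do not compute.

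## 1. Introduction

An instance of *$d$-dimensional bin packing* is a list of boxes (*items*) with rational sides in $(0,1]$. They must be placed without overlap into as few unit cubes (*bins*) as possible. Throughout, $d$ is fixed, and items are parallel to the axes and may not be rotated.

A cutting machine can rarely produce every layout. Typically it makes only *guillotine cuts*, which run from one side of the current piece to the other. It may also limit the number of stages, the number of knives in a stage, or the number of items per sheet. Such restrictions go back to Gilmore and Gomory [20], and their approximability has been studied one restriction at a time. We treat them together.

A *pattern* is a finite nonempty set of *rooms* in which every pair of rooms has a color from $\{1,\dots,d\}$. A packing of one bin *follows* the pattern if its items can be assigned to distinct rooms so that, whenever two occupied rooms have color $i$, the projections of their items on axis $i$ have disjoint interiors. Rooms have no sizes and may stay empty. Every packing follows some pattern; this description is close to that of Fekete and Schepers [15].

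Write $P\oplus_iQ$ for the disjoint union of two patterns, with color $i$ on all pairs between them. A pattern is *guillotine* if it is built from single rooms by these operations. A packing is separable by guillotine cuts exactly when it follows such a pattern.

For a family $\Pi$ of patterns, *$\Pi$-bin packing* requires every bin to follow a member of $\Pi$. We write $OPT_\Pi(I)$ for its optimum and $OPT(I)$ for the unrestricted optimum. An *APTAS* computes, for each fixed $\varepsilon>0$ and in polynomial time, a solution with $(1+\varepsilon)OPT_\Pi(I)+O(1)$ bins.

A *configuration* is a multiset of items that fits in one bin following a member of $\Pi$. The *configuration LP* assigns nonnegative weights to configurations so that each item is covered at least once, counting multiplicity. Its minimum total weight is $LP_\Pi(I)\le OPT_\Pi(I)$.

### 1.1. Previous Work

Fernandez de la Vega and Lueker [16] gave an APTAS for $d=1$. Schemes followed for a bounded number of items per bin [8], for strip packing [21], and for two-stage packing in the plane [9].

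The work closest to ours is that of Bansal, Lodi and Sviridenko [4], who gave an APTAS for the family of all two-dimensional guillotine patterns. They reduce the number of stages to a constant and then round the regions stage by stage. They also indicate how to respect a prescribed number of stages.

Unrestricted two-dimensional packing has no APTAS unless P = NP [2]. An explicit hardness factor appears in [10], and an asymptotic ratio of about $1.406$ in [3]. For general $d$, Caprara [7] obtained the ratio $(1.691\ldots)^{d-1}$ with guillotine packings.

These results leave two possibilities open. A restriction of the guillotine problem might be hard, and some non-guillotine patterns might be harmless.

### 1.2. Our Results

Neither possibility occurs.

**Theorem 1** *Fix $d$ and a nonempty family $\Pi$ of $d$-dimensional patterns.*

*(a) Suppose that every pattern in $\Pi$ is guillotine. For every $\varepsilon>0$ there is a polynomial time algorithm for $\Pi$-bin packing that uses at most $(1+\varepsilon)LP_\Pi(I)+C$ bins, where $C$ depends only on $d$, $\Pi$ and $\varepsilon$.*

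*(b) Suppose that some pattern in $\Pi$ is not guillotine. Given $I$ and $N$, it is NP-hard to distinguish $OPT_\Pi(I)\le N$ from $OPT(I)\ge(1+\varepsilon_0)N$, where $\varepsilon_0>0$ is an absolute constant. There is no APTAS unless P = NP. Unconditionally, there are instances with arbitrarily large optimum for which $OPT(I)\ge(1+\varepsilon_0)LP_\Pi(I)$.*

The algorithm in (a) uses a finite list of forbidden patterns determined by $\Pi$. In the plane, the hard instances in (b) have all sides in $[0.49,0.51]$, so a bin holds at most four items. This number is the least possible, since every planar pattern with three rooms is guillotine.

### 1.3. Overview of Techniques

The method of [4] discards items of small total area and repacks them on shelves. For a general family, shelves may be forbidden and items of tiny area may be expensive. Rearranging a bin may also take its pattern out of $\Pi$.

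We work instead with the dual of the configuration LP, where items have values and may be copied. Our structural theorem replaces any guillotine packing by one of nearly the same value that has a description of constant size. It does so without creating any new small subpattern, which keeps the packing in $\Pi$. Copies matter here: without them a constant number of stages does not suffice [22]. The theorem reduces the LP to polynomial size, and we round its solution by an extension of the rounding in [4].

For hardness, every non-guillotine pattern contains one of two small obstructions. Each imposes a cycle of inequalities, and each inequality involves only two sides. We therefore cannot encode information in sums of several sides, as in [2]; only the order of the numbers is available. We reduce from formulas whose incidences respect linear orders. The required form of the PCP theorem is derived in Section 6, using the monotone expanders of Bourgain and Yehudayoff [6].

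## 2. Preliminaries

### 2.1. Definitions

A *subpattern* is obtained by deleting rooms. Since rooms may stay empty, we assume that $\Pi$ is closed under subpatterns and isomorphism.

**Definition 1** *A tree is a rooted binary tree with an item at each leaf and a direction $i\in\{1,\dots,d\}$ at each internal node, which is then an $i$-node. Items may be repeated. Its pattern has the leaves as rooms, and each pair is colored by the direction of its lowest common ancestor.*

The *length* $\ell_i(T)$ of a leaf is the $i$-th side of its item. At an $i$-node it is the sum of the $i$-lengths of the children, and at other nodes it is their maximum. Equivalently, it is the largest total $i$-side of a set of leaves in which all pairs have color $i$. Thus the items fit into a box, following the pattern of $T$, exactly when each $\ell_i(T)$ is at most the $i$-th side of the box.

To *erase* a subtree is to replace it by an empty leaf, which has zero lengths and is not a room. Empty leaves can later be removed by contracting their parents.

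Let $m\otimes_iT=T\oplus_i\dots\oplus_iT$, with $m\ge1$ terms. We call $m$ a *multiplicity*.

**Definition 2** *An expression is built from items by the operations $\oplus_i$ and $m\otimes_i$. Its size is the number of items and operations written in it. A tree is $K$-compact if it is given by an expression of size at most $K$, with arbitrary multiplicities.*

### 2.2. The Two Obstructions

A *pinwheel* has four rooms, with one color on the pairs $12,24,43$ and another on $23,31,14$ (Figure 1). A *rainbow triangle* has three rooms and three different colors.

```
+-----+-------+
|     |   3   |
|  4  +-+-----+
|     | |     |
+-----+-+  2  |
|   1   |     |
+-------+-----+
```
Figure 1. A packing that follows the pinwheel.

The following fact is well known.

**Lemma 1** *Every non-guillotine pattern contains a pinwheel or a rainbow triangle.*

**Proof:** Take a pattern with at least two rooms that contains neither. By Gallai's theorem on colorings without rainbow triangles [18], its rooms split into at least two parts such that the pairs between any two given parts have one color, and at most two colors occur between parts.

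Choose one room from each part. On these rooms, one of the two colors defines a graph with no induced four-vertex path. Such a graph or its complement is disconnected [25]. Hence the pattern has the form $P\oplus_iQ$, and it is guillotine by induction. ∎

### 2.3. Types

Fix an integer $r\ge2$. The *type* $\tau(P)$ of a pattern is the set of its subpatterns with at most $r$ rooms, up to isomorphism. There are finitely many types.

The type of $P\oplus_iQ$ depends only on $\tau(P)$ and $\tau(Q)$, and is monotone in both under inclusion. We denote it by $\tau(P)\oplus_i\tau(Q)$. The type of $m\otimes_iP$ is the same for all $m\ge r$.

**Lemma 2** *For every family $\Pi$ of guillotine patterns there is an $r$ such that the following holds. If $P\in\Pi$, $Q$ is guillotine and $\tau(Q)\subseteq\tau(P)$, then $Q\in\Pi$.*

**Proof:** We argue as Damaschke [11] does for two colors. By Kruskal's theorem [23], in any infinite sequence of rooted trees with labels from a finite set, one tree embeds in a later one, preserving labels and lowest common ancestors. Giving leaves a label of their own, we see that there is no infinite antichain of guillotine patterns.

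Hence only finitely many guillotine patterns are minimal outside $\Pi$. Let $r\ge2$ bound their sizes. If $Q\notin\Pi$, one of them belongs to $\tau(Q)$, and it cannot belong to $\tau(P)$. ∎

## 3. Structural Theorem

Give each item a nonnegative value, and let $v(T)$ be the total value of the leaves of $T$. Write $T'\preceq T$ if $\tau(T')\subseteq\tau(T)$ and $\ell_i(T')\le\ell_i(T)$ for all $i$.

**Theorem 2** *For all $d$, $r$ and $\varepsilon>0$ there is a $K$ with the following property. For every finite set of items with values and every tree $T$, there is a $K$-compact tree $T'\preceq T$ with $v(T')\ge(1-\varepsilon)v(T)$.*

In this section "compact" means $K$-compact for some $K$ depending only on $d,r,\varepsilon$. We assume that $\varepsilon$ is small and prove bounds of the form $1-O(\varepsilon)$, which suffices after rescaling $\varepsilon$. A tree of value zero can be replaced by one of its leaves, so we assume that $v(T)>0$.

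### 3.1. Thinning

The first tool replaces many thin subtrees by a few thicker ones. It is a randomized form of the shifting argument of [16, 21].

**Lemma 3** *Let $\ell_i(T)\le1$ and $\eta,\beta>0$. Suppose that some disjoint subtrees are marked. Each marked $P$ has $0<t_P:=\ell_i(P)\le\eta$, and its parent is an $i$-node, called its hook. Assume that the hooks are distinct, and that every $i$-node with marked subtrees on both sides is a hook.*

*Suppose also that each marked $P$ has a substitute $P'$ with*
$$\ell_i(P')\le\eta,\qquad \ell_j(P')\le\ell_j(P)\ \ (j\ne i),\qquad v(P')\ge\beta\,\frac{\eta}{t_P}\,v(P).$$
*Then there is a set $J$ of marked subtrees such that:*

*(a) Erasing everything outside $J$ leaves a tree of $i$-length at most $2\eta$.*

*(b) We can substitute some marked subtrees and erase the other marked subtrees so that no length of $T$ increases. Every path from the root meets at most $1/\eta$ hooks of substitutes, and the substitutes have total value at least $\beta\sum_{P\notin J}v(P)$, summed over marked $P$.*

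**Proof:** For a node $u$, let $z(u)$ be the sum of $t_P$ over the marked $P$ whose hooks are proper ancestors of $u$. Let $J$ consist of the marked subtrees whose hook $u$ has $z(u)<\eta$.

Consider a set of leaves in which all pairs have color $i$. By hypothesis, the marked subtrees that it meets have their hooks on one path. Those in $J$ have total $i$-length less than $2\eta$. This proves (a).

For (b), choose $\theta$ uniformly in $[\eta,2\eta)$ and put $Z=\{\theta,\theta+\eta,\theta+2\eta,\dots\}$. Substitute a marked $P$ with hook $u$ if $(z(u),z(u)+t_P]$ contains a point of $Z$, and erase it otherwise. For $P\notin J$ the probability of substitution is $t_P/\eta$. Some $\theta$ therefore gives the required value.

These intervals are consecutive along a path and lie in $(0,1]$. So a path meets at most $1/\eta$ hooks of substitutes.

Only the $i$-length could increase. Define the slack
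$$s(u)=z(u)-\eta\,|Z\cap(0,z(u)]|\ \ge\ 0 .$$
We claim that every node $u$ outside the marked subtrees has new $i$-length at most $\ell_i(u)+s(u)$. This is clear if nothing below $u$ is marked. Otherwise we use induction from the bottom.

- At the hook of $P$, the other child has slack $s(u)+t_P-\eta$ if $P$ is substituted, and $s(u)+t_P$ if it is erased. Adding the two new lengths gives the claim.
- At any other $i$-node, only one child changes, and its slack is $s(u)$.
- At a node of another direction, both children have slack $s(u)$ and we take a maximum.

The root has slack zero, which proves (b). ∎

### 3.2. Unrestricted Cuts

We next prove the theorem without the condition on types. An *$S$-tree* is a tree that uses only directions from $S\subseteq\{1,\dots,d\}$.

**Lemma 4** *Every $S$-tree $T$ can be replaced by a compact $S$-tree that is no longer in any direction and has value at least $(1-\varepsilon)v(T)$.*

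**Proof:** We use induction on $|S|$, for all item sets and all $\varepsilon$ at once. If $S$ is empty, $T$ is a leaf.

Otherwise, scale the axes so that all lengths of $T$ are $1$. Replace $T$ by a most valuable $S$-tree that fits in the unit cube, and scale the values so that $v(T)=1$.

*Classification.* Let $\delta_0=1/2$ and $\delta_{j+1}=\varepsilon^2\delta_j^{\,d}$. For some $j<\lceil1/\varepsilon\rceil$, the leaves with a side in $(\delta_{j+1},\delta_j]$ have total value at most $d\varepsilon$. Remove them. Put $\delta=\delta_j$ and $\eta=\varepsilon\delta^d$. Every remaining side that is at most $\delta$ is now at most $\varepsilon\eta$.

Cut the unit cube along $T$, so that each node receives a region that holds its subtree. Call a node *fat* if all sides of its region exceed $\delta$. The fat nodes without a fat child have disjoint regions, so there are at most $\delta^{-d}$ of them. Consequently the fat nodes with exactly one fat child form at most $2\delta^{-d}$ paths, which we call *chains*.

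A *sliver* is a subtree whose root is a non-fat child of a fat node. Its direction is that of its parent. In a sliver of direction $i$, every item has $i$-side at most $\varepsilon\eta$.

*Slicing a sliver.* Let $P$ be a sliver of direction $i$, let $t=\ell_i(P)$, and let $w\ge\eta$. We construct a compact $S$-tree $P[w]$ of $i$-length at most $w$, no longer than $P$ in the other directions, with
$$v(P[w])\ge(1-\varepsilon)^2\,\frac wt\,v(P).$$
The construction follows the idea of fractional strip packing [21].

Lay out $P$ over $[0,t]$ on axis $i$. Choose a uniformly random point of this interval, and keep the items whose projections contain it. Almost surely no two of them have color $i$, so they form an $(S\setminus\{i\})$-tree.

Replace each kept item, of $i$-side $x$, by a stack of $\lfloor w/x\rfloor\ge(1-\varepsilon)w/x$ copies in direction $i$. The item is kept with probability $x/t$, so some outcome has value at least $(1-\varepsilon)(w/t)v(P)$. Regard the stacks as items and apply the induction hypothesis. This gives $P[w]$.

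*Transforming the tree.* Let $t_P$ denote the length of a sliver $P$ in its own direction. We treat three kinds of slivers.

1. If $t_P\ge\eta$, replace $P$ by $P[t_P]$. At most $d/\eta$ such slivers hang from each chain, and at most $2\delta^{-d}$ slivers hang from nodes outside the chains.

2. If $t_P<\eta$ and $P$ does not hang from a chain, erase it. Since $\lfloor1/\eta\rfloor$ copies of $P$ fit in the cube, maximality gives $v(P)\le2\eta$. The total loss is at most $4\varepsilon$.

3. For each chain and each direction $i\in S$, apply Lemma 3 to the remaining slivers of direction $i$ on that chain, with substitutes $P[\eta]$ and $\beta=(1-\varepsilon)^2$. By Lemma 3(a), the slivers in $J$ fit in the cube even after each is multiplied by $\lfloor1/(2\eta)\rfloor$ in direction $i$. By maximality their value is at most $4\eta$. Over all chains and directions this amounts to at most $8d\varepsilon$.

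No length has increased, and the value is at least $1-O(\varepsilon)$. What remains consists of a bounded number of fat leaves and of compact trees $P[w]$. After the empty leaves are removed, the tree is compact. ∎

### 3.3. Preserving the Type

**Proof of Theorem 2:** We use induction on $|\tau(T)|$. Replace $T$ by a most valuable tree among those that are $\preceq T$. If it is a leaf we are done. Otherwise scale so that its value and all its lengths are $1$, and put $\tau=\tau(T)$.

Call a node *high* if its subtree has type $\tau$. Ancestors of high nodes are high, and no leaf is high because $r\ge2$. An *atom* is a subtree whose root is not high but has a high parent. Atoms have types strictly smaller than $\tau$. Define
$$S=\{i:\ \tau\oplus_i\tau=\tau\}.$$
If an $i$-node has two high children, then $i\in S$.

If an $i$-node has a high child and an atom $P$ as its other child, we call $P$ a *side atom* of direction $i$. In this case $\tau\oplus_i\tau(P)=\tau$, so by associativity
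$$\tau\oplus_i\tau(m\otimes_iP)=\tau\qquad\text{for all } m. \tag{1}$$
We may therefore multiply side atoms in their own directions, and then erase anything, while keeping the type inside $\tau$.

*Directions outside $S$.* For each $i\notin S$, apply Lemma 3 with $\eta=\varepsilon$ and $\beta=1-\varepsilon$. Mark the side atoms of direction $i$ with $t_P\le\varepsilon^2$, and use the substitutes $\lfloor\varepsilon/t_P\rfloor\otimes_iP$. The hypothesis of the lemma holds: an $i$-node that is not a hook and has marked atoms on both sides would have two high children.

Multiply each atom in $J$ by $\lfloor1/(2\varepsilon)\rfloor$ and erase everything else. By (1) and Lemma 3(a), this gives a tree $\preceq T$. By maximality, $J$ has value at most $4\varepsilon$. Hence all the applications together lose value $O(\varepsilon)$.

Remove the empty leaves, and call the surviving atoms and substitutes *pieces*. Consider a path from the root to a piece. For each $i\notin S$, it meets at most $1/\varepsilon$ hooks of substitutes, and at most $1/\varepsilon^2$ parents of unmarked side atoms of direction $i$. It also meets at most one node with two atoms as children. So the number of its nodes with directions outside $S$, above the piece, is at most
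$$L=d(\varepsilon^{-1}+\varepsilon^{-2})+1 .$$

*Directions in $S$.* By induction, replace each atom by a compact tree that is $\preceq$ it and retains a $1-\varepsilon$ fraction of its value. Use the same replacement for all copies of an atom, so that every piece becomes compact.

Above the pieces, call a maximal connected set of nodes with directions in $S$ a *block*. Process the blocks from the bottom up. Regard the subtrees hanging from a block as items, and apply Lemma 4 with accuracy $\varepsilon/(L+1)$.

A path meets at most $L+1$ blocks and $L$ other nodes above the pieces. So the result is compact and has value $1-O(\varepsilon)$. No length increases.

It remains to check, from the bottom up, that every subtree has type inside $\tau$. This holds for pieces by (1) and monotonicity. An $S$-tree over subtrees with types inside $\tau$ has type inside $\tau$, by the definition of $S$.

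At a node with direction outside $S$ there are two cases. If one child comes from a side atom, we use (1). Otherwise both children come from atoms, and their types have not grown. ∎

## 4. Algorithm for a Family of Guillotine Patterns

We now prove Theorem 1(a). Let $n$ be the number of items. Take $r$ from Lemma 2 and $K$ from Theorem 2, and set
$$\alpha=\frac1{\lceil K/\varepsilon\rceil},\qquad m_0=\max(r,1/\alpha),\qquad \mathcal M=\{\lceil(1+\alpha)^j\rceil:\ j\ge0\}.$$
Note that $\sum_{m\in\mathcal M}1/m\le1+1/\alpha$. Let $n^*$ be the least element of $\mathcal M$ that is at least $n$.

### 4.1. A Linear Program of Polynomial Size

An expression is *short* if it has size at most $K$ and all its multiplicities belong to $\mathcal M$ and are at most $n^*$. There are polynomially many short expressions.

The *shape* of an expression is obtained by forgetting its items and replacing each multiplicity $m$ by $\min(m,m_0)$. Short expressions have a bounded number of shapes. The shape determines the type, and hence membership in $\Pi$.

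Let $LP'$ be the value of the configuration LP restricted to short expressions that fit in a bin and have patterns in $\Pi$. This LP can be written down and solved in polynomial time.

**Lemma 5** $LP'\le(1+O(\varepsilon))LP_\Pi(I)+1$.

**Proof:** Let $y$ be an optimal dual solution of the restricted LP. Put $v(a)=y(a)$ if $y(a)>1/n$, and $v(a)=0$ otherwise. Then $\sum_av(a)\ge LP'-1$.

Let $T$ be any configuration for $\Pi$, and take $T'\preceq T$ from Theorem 2. Round its multiplicities down to $\mathcal M$, which loses a factor of at most $(1+\alpha)^K\le e^\varepsilon$. Then cap them at $n^*$. By Lemma 2, the result $T''$ is a column of the restricted LP, so $y(T'')\le1$.

An item below a capped multiplicity occurs at least $n$ times in $T''$, and therefore has $v$-value zero. So capping loses nothing, and $v(T)\le e^\varepsilon/(1-\varepsilon)$. Thus $(1-\varepsilon)e^{-\varepsilon}v$ is feasible for the dual of the full LP. ∎

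### 4.2. Rounding

The case $\oplus_i$ of the next lemma is the rounding of [4, Section 4.4], applied to a fractional solution.

**Lemma 6** *For every $k\le K$ there is a constant $c_k$ with the following property. Suppose we are given a box $R$ and short expressions of one shape $E$, of size at most $k$, that fit in $R$ and have weights summing to $X$. We can cut at most $(1-\alpha)^{-k}X+c_k$ copies of $R$ into cells so that:*

- *each copy is cut along a guillotine pattern with type inside $\tau(E)$;*
- *the weighted item occurrences can be fractionally assigned to cells in which they fit, with load at most $1$ per cell.*

*The time is polynomial in $n$, $X$ and the input length.*

**Proof:** We use induction on $k$. If $E$ is a single item, take $\lceil X\rceil$ uncut copies. Otherwise let $i$ be the direction of the last operation, let $W$ be the $i$-side of $R$, and put $\rho=(1-\alpha)^{-(k-1)}$.

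*Case $E=E_1\oplus_iE_2$.* Sort the expressions by increasing $i$-length of their first parts. Divide them into $g=1/\alpha$ consecutive groups of weight $X/g$, splitting weights where necessary. Let $w_j$ be the largest such length in group $j$, and put $w_0=0$.

The first parts of group $j$ fit in width $w_j$, and the second parts of group $j+1$ fit in width $W-w_j$. For each $j=0,\dots,g$, apply induction to these two collections, where groups $0$ and $g+1$ are empty. Pair the resulting boxes side by side in copies of $R$. This uses at most
$$(g+1)(\rho X/g+c_{k-1})=(1+\alpha)\rho X+O(1)$$
copies.

*Case $E=m\otimes_iE_1$ with $m<m_0$.* Apply induction with width $W/m$ and with all weights multiplied by $m$. Join the resulting boxes $m$ at a time.

*Case $E=m_0\otimes_iE_1$.* Treat each actual multiplicity $m\ge m_0$ separately, and let $X_m$ be the weight of its expressions. Induction gives at most $\rho mX_m+c_{k-1}$ boxes of width $W/m\le\alpha W$. Over all $m$, their total width is at most
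$$W\bigl(\rho X+c_{k-1}(1+1/\alpha)\bigr).$$
Place them side by side in copies of $R$ by Next Fit. Every copy but the last is filled to width at least $(1-\alpha)W$. Since $m_0\ge r$, joining any number of patterns with types inside $\tau(E_1)$ in direction $i$ gives a type inside $\tau(E)$.

The recursion has constant depth, and each level multiplies weights by at most $n^*=O(n)$. This gives the time bound. ∎

### 4.3. The Algorithm

Solve the restricted LP and apply Lemma 6 to each shape in its solution, with $R$ the unit cube. By Lemma 5 this produces $(1+O(\varepsilon))LP_\Pi(I)+O(1)$ bins. By Lemma 2 their patterns belong to $\Pi$.

Every item is fractionally assigned at least once, and every cell has load at most $1$. By Hall's theorem, the items can be matched to distinct cells in which they fit. Compute such a matching. After rescaling $\varepsilon$, this proves Theorem 1(a). ∎

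## 5. Hardness for Every Other Family

A set of pairs from two linearly ordered sets is a *monotone matching* if any two distinct pairs are strictly ordered in the same way in both coordinates.

**Definition 3** *A CNF formula is $w$-ordered if its variables are partitioned into at most $w$ linearly ordered tracks, so are its clauses, and the occurrences between each variable track and each clause track form a monotone matching. We also require that clauses are nonempty, that no clause contains a variable twice, and that each variable occurs in at least two clauses.*

This is a track layout of the incidence graph, in the sense used in [13]. Clauses have at most $w$ variables, and variables occur at most $w$ times. We prove the following in Section 6.

**Theorem 3** *There are constants $w$ and $\gamma>0$ for which it is NP-hard, given a $w$-ordered formula with its tracks, to distinguish whether it is satisfiable or every assignment violates at least a $\gamma$ fraction of its clauses.*

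### 5.1. From Formulas to Cycles

Let $k\in\{3,4\}$. From a $w$-ordered formula we build a directed multigraph with $k$ cyclically arranged layers. The construction draws on the disjoint-paths reductions of [19, 26]. We describe it for $k=4$.

Number the occurrences of each variable $x$ cyclically, and create a *slot* $(x,j)$ for occurrence $j$.

- Layer 1 has a vertex $x$ for each variable, a vertex $s_c$ for each clause, and a vertex $s_*$.
- Each slot $\sigma$ has a vertex $\sigma^-$ in layer 2 and a vertex $\sigma^+$ in layer 3.
- Layer 4 has a vertex $t_c$ for each clause, and a vertex $t_*$.

If occurrence $j$ of $x$ lies in clause $c$, create the *main arcs*
$$x\to(x,j)^-,\qquad (x,j)^+\to t_c,\qquad (x,j+1)^+\to t_c .$$
Add the main arc $s_c\to(x,j+1)^-$ if the occurrence is positive, and $s_c\to(x,j)^-$ if it is negative. Also create a *demand arc* $t_c\to x$ for this occurrence, and one demand arc $t_c\to s_c$ for each clause.

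Let $a(\sigma)$ be the number of main arcs entering $\sigma^-$. Exactly two main arcs leave $\sigma^+$. Add the following *filler arcs*:

- for each slot, two arcs $s_*\to\sigma^-$, $a(\sigma)+2$ arcs $\sigma^-\to\sigma^+$, and $a(\sigma)$ arcs $\sigma^+\to t_*$;
- for each clause, $|c|-1$ arcs $t_*\to s_c$ and $|c|-1$ arcs $t_c\to s_*$;
- one arc $t_*\to s_*$ for each demand arc.

For $k=3$, identify $\sigma^-$ with $\sigma^+$ and omit the arcs between them. In both cases every vertex has equal indegree and outdegree, and exactly $N=4\sum_c|c|$ arcs leave each layer.

**Lemma 7** *If the formula is satisfiable, the arcs split into $N$ directed $k$-cycles.*

**Proof:** Close the demand of occurrence $j$ of $x$ into a cycle through slot $(x,j)$ if $x$ is true, and through $(x,j+1)$ if it is false. Close the demand of each clause through the main arc from $s_c$ that belongs to a true literal. These cycles can be chosen arc-disjoint.

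There remain $|c|-1$ unused main arcs leaving $s_c$, and we close them into cycles through $t_*$. There remain $|c|-1$ unused main arcs entering $t_c$, and we close them through $s_*$.

If $u(\sigma)$ demands used the slot $\sigma$, exactly $u(\sigma)$ filler arcs of each kind are now left at $\sigma$. Together with the arcs $t_*\to s_*$, they form the remaining cycles. ∎

### 5.2. Ordering the Vertices

Partition the vertices into *blocks*. The vertices $x$ are grouped by track, and so, separately, are the vertices $s_c$ and the vertices $t_c$. Within a layer, the slots $(x,j)$ are grouped by the track of $x$ and the index $j$. The vertices $s_*$ and $t_*$ are singleton blocks.

The number $b$ of blocks is bounded in terms of $w$. Order each block as its track is ordered, and concatenate the blocks to order all vertices.

A *ring* is a cyclic sequence of $k$ distinct arcs with $\operatorname{head}(e_j)\le\operatorname{tail}(e_{j+1})$ for all $j$. Directed $k$-cycles are rings. The geometry will enforce only these inequalities, so we must show that other rings do not help.

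**Lemma 8** *Suppose that every assignment violates at least a $\gamma$ fraction of the clauses. Then any collection of disjoint rings leaves at least $\gamma'N$ arcs uncovered, where $\gamma'>0$ depends only on $w$ and $\gamma$.*

**Proof:** Suppose that $U$ arcs are uncovered. Call a ring *tight* if each head lies in the same block as the next tail.

Give each arc a charge equal to the block number of its tail minus that of its head. The charges sum to zero because indegrees equal outdegrees. A tight ring has total charge zero, and any other ring has total charge at least $1$. An uncovered arc has charge at least $-b$. Hence at most $bU$ rings are not tight.

We claim that a tight ring containing a demand is a directed cycle. Let the demand leave $t_c$. The ring enters the slots along a main arc, at a slot of some variable $x'$. It leaves them from a slot with the same index of a variable $x''\ge x'$ in the same track. It then follows a main arc to $t_{c''}$, where $c''\le c$ lies in the track of $c$. In particular, $x''$ occurs in $c''$.

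- If the demand is $t_c\to x$, then $x\le x'\le x''$ in one track. The occurrences $(x,c)$ and $(x'',c'')$ belong to one monotone matching, so they coincide.
- If the demand is $t_c\to s_c$, the next arc leaves $s_{c'}$ for some $c'\ge c$ in the track of $c$. Now $x'\le x''$ and $c''\le c\le c'$, so the occurrences $(x',c')$ and $(x'',c'')$ coincide.

In both cases every inequality along the ring is an equality. This proves the claim.

Call a demand *routed* if its ring is a directed cycle. At most $(1+4b)U$ demands are not routed.

Suppose that all demands of a variable $x$ are routed. Demand $j$ uses slot $j$ or $j+1$. No two use the same slot, since there is only one arc from $x$ to each slot. So either every demand $j$ uses slot $j$, and we set $x$ true, or every demand $j$ uses slot $j+1$, and we set $x$ false. Assign the other variables arbitrarily.

Now suppose that the demand of a clause $c$ and all demands of its variables are routed. The clause demand uses an arc from a slot of some $x$ to $t_c$. The demand $t_c\to x$ must use its other slot, so the literal of $x$ in $c$ is true.

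Thus at most $w(1+4b)U$ clauses are violated. There are at least $N/(4w)$ clauses, and the lemma follows. ∎

### 5.3. From Cycles to Boxes

**Proof of Theorem 1(b):** By Lemma 1, $\Pi$ contains a pinwheel or a rainbow triangle. We use the two or three axes of this pattern, and give all items side $1$ along the other axes.

Assign to the vertices equally spaced numbers $\pi(u)\in(0,0.01)$ that increase with their order. We create one item for each arc.

*The pinwheel.* Take $k=4$. The arc $u\to u'$ becomes a rectangle with short side $\frac12-\pi(u)$ and long side $\frac12+\pi(u')$. The long side is horizontal if $u$ is in layer 1 or 3, and vertical otherwise.

The rectangles of a directed cycle fit as in Figure 1, with the arc leaving layer $j$ in room $j$. So a satisfiable formula gives $OPT_\Pi\le N$.

In an arbitrary packing, every rectangle has a point of $\{\frac13,\frac23\}^2$ in its interior. A bin therefore holds at most four rectangles. If it holds four, each contains exactly one of these points.

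Rectangles at horizontally adjacent points have widths summing to at most $1$, and the same holds for heights at vertically adjacent points. These four inequalities pair up the eight side lengths. No two long sides are paired, so each long side is paired with a short side. It follows that, in one of the two directions around the bin, the long side of each rectangle is paired with the short side of the next. The four arcs then form a ring.

If $U$ rectangles lie in bins with at most three items, the number of bins is at least $(4N-U)/4+U/3=N+U/12$. In the negative case of Theorem 3, Lemma 8 gives $OPT\ge(1+\gamma'/12)N$.

*The rainbow triangle.* Take $k=3$. According as $u$ is in layer 1, 2 or 3, the arc $u\to u'$ becomes the box
$$\begin{aligned}
A&=\bigl(1,\ \ 0.51-\pi(u),\ \ 0.5+\pi(u')\bigr),\\
B&=\bigl(0.5+\pi(u'),\ \ 1,\ \ 0.5-\pi(u)\bigr),\\
C&=\bigl(0.5-\pi(u),\ \ 0.49+\pi(u'),\ \ 1\bigr).
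\end{aligned}$$
The pairs $AB$, $BC$ and $CA$ can be separated only along the third, first and second axis, respectively. Hence three boxes of different kinds fit together exactly when their arcs form a ring in this order, and they then follow the rainbow triangle. Again a satisfiable formula gives $OPT_\Pi\le N$.

No two $A$-boxes share a bin, so any packing has $N$ bins with an $A$-box and some number $Y$ of other bins. By volume, the other bins hold at most $4Y$ boxes.

No three boxes are pairwise separated along one axis. Two $B$-boxes can be separated only along the third axis, so an $A$-bin has at most one $B$-box. Two $C$-boxes in an $A$-bin must be separated along the first axis. Thus all companions of an $A$-box are pairwise separated along the first axis, and there are at most two of them.

At most $4Y$ of the $A$-bins therefore lack a $B$-box, and at most $4Y$ hold fewer than three boxes. The remaining $A$-bins, at least $N-8Y$ in number, are rings. In the negative case, Lemma 8 gives $24Y\ge\gamma'N$.

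This proves the NP-hardness of the gap. An APTAS would distinguish the two cases once $N$ exceeds a constant, and formulas with smaller $N$ can be solved directly.

*The LP gap.* Take many disjoint copies of the formula consisting of all four two-literal clauses on two variables. It is $4$-ordered, and every assignment violates a quarter of its clauses. So $OPT\ge(1+\varepsilon_0)N$ for an absolute $\varepsilon_0>0$, as above.

Route every demand with weight $\frac12$ through each of its two slots. No main arc receives load above $1$, and the arcs leaving variables receive load exactly $1$. The completion in Lemma 7 applies unchanged to these fractional amounts. It covers every arc by cycles of total weight $N$, so $LP_\Pi\le N$. ∎

## 6. Hardness of Ordered Formulas

We now prove Theorem 3. For earlier PCPs on structured graphs, see Dinur and Meir [12]. We use three published results.

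**PCP theorem [1].** For some $\gamma_0>0$, it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates at least a $\gamma_0$ fraction of the clauses.

**Low-degree test [17, Theorem 13].** There is a constant $c_0\ge2$ with the following property. Let $F$ be a finite field with $|F|\ge c_0D$, let $f:F^m\to F$, and let $q_{x,h}$ be univariate polynomials of degree at most $D$. If $\Pr_{x,h,t}[q_{x,h}(t)\ne f(x+th)]=\delta\le1/10$, then $f$ differs from a polynomial of total degree at most $D$ on at most a $2\delta$ fraction of $F^m$.

**Monotone expanders [6].** There are constants $d_0$ and $\kappa>0$ with the following property. Given $n$, one can construct in time polynomial in $n$ a number $n'\ge n$ and $d_0$ monotone matchings on $\{1,\dots,n'\}$ such that at least $\kappa|A|$ of their pairs leave every set $A$ with $|A|\le n'/2$.

We first build a test whose queries are translates of one another, and then turn translations into monotone matchings. The first step follows the recursive encoding of [1], with Fourier analysis as in [5].

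### 6.1. Reading a Code by Translations

Let $F$ be the field of prime order $p$, and put $\chi(a)=\exp(2\pi\sqrt{-1}\,a/p)$. Our tests use a uniformly random string $(s,x)$ over $F$. The coordinates of $s$ are *seeds*, those of $x$ are *positions*, and their total number is the *dimension*.

A *table* is a function of a prescribed subset of the coordinates, with values on the complex unit circle. A *probe* of a table $A$ is a random variable $A(s,x+\sigma(s))$, where the map $\sigma$ is prescribed. A *ratio* is a quotient of two probes of the same table.

A *code* is a linear space $\mathcal U$ of triples $u=(u_1,u_2,u_3)$ of functions $F^k\to F$.

**Definition 4** *A reader for $\mathcal U$ consists of tables, a designated group $y\in F^k$ of seeds, a cost $\Gamma$, and ratios $R_{j,\lambda}$ for $j\in\{1,2,3\}$ and $\lambda\in F$. The cost is a sum of terms $|\rho-\rho'|^2$, where $\rho$ and $\rho'$ are ratios. The table used by $R_{j,\lambda}$ does not depend on $\lambda$. We require:*

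*(i) For every $u\in\mathcal U$, the tables can be filled so that $\Gamma=0$ and $R_{j,\lambda}=\chi(\lambda u_j(y))$ identically.*

*(ii) For every filling there is a $u\in\mathcal U$ with $\mathbb E|R_{j,\lambda}-\chi(\lambda u_j(y))|^2\le C\,\mathbb E\Gamma$ for all $j,\lambda$.*

*Its complexity is the maximum of $C$, the number of tables and the number of terms.*

**Lemma 9** *A code of linear dimension $m$ has a reader of dimension $k+3m$ and complexity $2$.*

**Proof:** Write the codewords as $u_j(y)=\langle a,z_j(y)\rangle$ with $a\in F^m$. Use one table $A(x)$ on $F^m$ and further seeds $h,h'\in F^m$. Set
$$\Gamma=\left|\frac{A(x+h+h')}{A(x+h')}-\frac{A(x+h)}{A(x)}\right|^2,\qquad R_{j,\lambda}=\frac{A(x+\lambda z_j(y))}{A(x)} .$$
For (i), take $A(x)=\chi(\langle a,x\rangle)$.

For (ii), let $\hat A(a)$ be a Fourier coefficient of largest modulus. By Parseval's identity,
$$\mathbb E\Gamma=2-2\sum_{a'}|\hat A(a')|^4\ge2(1-|\hat A(a)|^2).$$
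Also $\mathbb E_xR_{j,\lambda}=\sum_{a'}|\hat A(a')|^2\chi(\lambda\langle a',z_j(y)\rangle)$. The mean squared error for the codeword given by $a$ is therefore at most $4(1-|\hat A(a)|^2)$. ∎

Let $RS_D$ be the code of triples $(q,q_D,q_D)$, where $q$ is a univariate polynomial of degree at most $D$ and the constant $q_D$ is its coefficient of degree $D$.

**Lemma 10** *Let $p\ge c_0D$ and $z_1,z_2,z_3:F^k\to F^m$. Let $\mathcal U$ consist of the triples $(g\circ z_j)_j$, where $g$ ranges over homogeneous polynomials of degree $D$. A reader for $RS_D$ of dimension $M$ yields a reader for $\mathcal U$ of dimension $M+k+2m+4$, whose complexity is bounded in terms of the original complexity.*

**Proof:** Rename the designated seed of the given reader $t$. Take also the reader of Lemma 9 for the one-dimensional code of constants $(a,a,a)$. Join their random strings, and add seeds $y\in F^k$, $h\in F^m$, $\mu\in F$ and positions $x\in F^m$. Put $z_0=h$, and write $z_j$ for $z_j(y)$ when $j\ge1$.

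Use a copy of the constant reader for each point of $F^m$. For each $j\in\{0,1,2,3\}$, use a copy of the $RS_D$ reader for each $(y,h,x)$. Formally, we add these coordinates to the arguments of the respective tables.

The new cost is the sum of the five costs of the copies selected by the random string, and four more terms. Term $j$ compares $R_{1,\mu}$ of the $j$-th $RS_D$ reader with $R_{1,\mu}$ of the constant reader at the point $x+tz_j$. All shifts depend only on seeds. The new $R_{j,\lambda}$ is $R_{2,\lambda}$ of the $j$-th $RS_D$ reader.

For (i), store the values of $g$ and the polynomials $t\mapsto g(x+tz_j)$. The coefficient of $t^D$ in the latter is $g(z_j)$.

For (ii), let $\delta$ be the expected cost. Decode every copy by its own property (ii). This gives a function $f:F^m\to F$ and polynomials $q_{j,y,h,x}$. We have $\mathbb E_\mu|\chi(\mu a)-\chi(\mu a')|^2=2$ for $a\ne a'$, and $x+tz_j$ is uniform. So the triangle inequality gives
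$$\Pr[q_{j,y,h,x}(t)\ne f(x+tz_j)]=O(\delta)\qquad(j=0,1,2,3).$$

Apply the low-degree test for $j=0$ and the best $y$. It gives a polynomial $g$ of degree at most $D$ that differs from $f$ on an $O(\delta)$ fraction of the points. If the error in the test exceeds $1/10$, this conclusion is trivial.

Distinct univariate polynomials of degree at most $D$ disagree on at least half of $F$. Hence, except with probability $O(\delta)$, the polynomial $q_{j,y,h,x}$ equals $t\mapsto g(x+tz_j)$. Its coefficient of degree $D$ is then $g_D(z_j)$, where $g_D$ is the homogeneous part of $g$ of degree $D$. The codeword given by $g_D$ satisfies (ii). ∎

### 6.2. A Test for Satisfiability

Take a 3CNF formula from the PCP theorem, with at most $n$ variables and clauses and with $n$ large. Put $H=\lceil\log_2n\rceil$ and $m=1+\lceil\log n/\log H\rceil$. Let $\ell$ be least with $D:=2\ell2^\ell\ge mH$. Choose a prime $p\ge c_0D$ with $p=O(D)$.

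First we obtain a reader for $RS_D$. Let
$$E=\{0,2^\ell\}\cup\{2^i,\ 2^\ell-2^i:\ 0\le i<\ell\}.$$
Every integer in $[0,D]$ is a sum of exactly $2\ell$ elements of $E$. For integers up to $D/2$, use at most $\ell$ copies of $2^\ell$, a binary expansion, and zeros. The others follow by symmetry.

Thus $RS_D$ has the form in Lemma 10 with degree $2\ell$. Here $z_1(y)=(y^e)_{e\in E}$, and $z_2=z_3$ is the unit vector indexed by $2^\ell$. Lemma 9 for $RS_{2\ell}$, followed by Lemma 10, gives a reader for $RS_D$ of dimension $O(\ell)$.

Next let $k$ be least with $p^k\ge n$, and assign the clauses cyclically to the indices $y\in F^k$. Let $a_j(y)$ be the $j$-th variable of clause $y$, and let $b_j(y)\in\{0,1\}$ be its satisfying value.

Identify the variables with distinct points of $\{1\}\times\{0,\dots,H-1\}^{m-1}$. By interpolation, homogeneous polynomials of degree $D$ take arbitrary values on these points. Lemma 10 therefore gives a reader for the code of all triples $(u\circ a_j)_j$, where $u$ assigns field elements to the variables. Its complexity is an absolute constant.

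Add three seeds $\lambda_1,\lambda_2,\lambda_3$, and define
$$\Gamma^*=\Gamma+\prod_{j=1}^3\bigl|R_{j,\lambda_j}-\chi(\lambda_jb_j(y))\bigr|^2 .$$
A satisfying assignment gives a filling with $\Gamma^*=0$ identically.

In the negative case, take any filling and the codeword $u$ from (ii). Replacing each $R_{j,\lambda_j}$ by $\chi(\lambda_ju(a_j(y)))$ changes the expected product by $O(\sqrt{\mathbb E\Gamma})$. The expected product then equals
$$8\Pr_y[\,u(a_j(y))\ne b_j(y)\text{ for all }j\,]\ \ge\ 4\gamma_0 .$$
To see the inequality, set a variable true exactly when $u$ gives it the value $1$, and note that each clause has at least half its uniform share of indices. Hence every filling has $\mathbb E\Gamma^*\ge\gamma_1$, for an absolute constant $\gamma_1>0$.

For each random string, $\Gamma^*$ is a function of a constant number $q$ of probes. It is bounded and Lipschitz, with absolute constants. The total dimension is $M=O(\log n/\log\log n)$, and $p=O(\log^2n)$. So $(pM)^M$ is polynomial in $n$, and all constructions below take polynomial time.

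### 6.3. From Translations to Monotone Matchings

A *constraint graph* has a relation on each directed edge, which restricts the labels of its ends. We build a sequence of such graphs over one constant alphabet. Each is satisfiable if the formula is. In the negative case, each has a constant *gap*, meaning that every labeling violates a constant fraction of the edges.

*Step 1: a graph on random strings.* Let $\Omega=F^M$, with seeds listed first. Probe $i$ reads its table at $g_i(s,x)=(s,x+\sigma_i(s))$. A label is a $q$-tuple of $Q$-th roots of unity, where $Q$ is a sufficiently large constant power of two.

By numerical evaluation, declare certain labels *admissible* at $\omega\in\Omega$. Include all labels that give $\Gamma^*\le\gamma_1/4$, and none that give $\Gamma^*>\gamma_1/2$.

Let $i^\circ$ be the first probe of the table read by probe $i$. For $a\in\Omega$, let $a^{(i)}$ be $a$ with the coordinates used by that table set to zero. Define
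$$h_{i,a}(\omega)=g_{i^\circ}^{-1}\bigl(g_i(\omega)+a^{(i)}\bigr).$$
For all $i,a,\omega$, create an edge $(\omega,h_{i,a}(\omega))$. It requires that the first label be admissible and that its entry $i$ equal entry $i^\circ$ of the second label. Rounding a zero-cost filling to $Q$-th roots of unity satisfies every edge.

Conversely, suppose that a labeling violates a $\delta$ fraction of the edges. For each table entry, choose a random string whose probe $i^\circ$ reads that entry, and copy the value from its label.

For uniform $a$, the string $h_{i,a}(\omega)$ has exactly this distribution for the entry read by probe $i$ of $\omega$. So, with probability at least $1-q\delta$, the label of a random $\omega$ is admissible and lists its true probe values. In the negative case this gives $\gamma_1\le\gamma_1/2+O(\delta)$, so the gap is constant.

Every map $h=h_{i,a}$ is *triangular*: the difference $h(\omega)_j-\omega_j$ depends only on $\omega_1,\dots,\omega_{j-1}$.

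*Step 2: lifting to the integers.* Put
$$W=\{0,\dots,p-1\}^M,\qquad B=\{0,\dots,pM-1\}^M,\qquad V=\{0,\dots,pM+p-1\}^M .$$
Then $|V|=(1+1/M)^M|B|\le3|B|$.

For each $b\in B$, the set $b+W\subseteq V$ contains one representative of each element of $\Omega$. Place a copy of the graph of Step 1 on these representatives, keeping parallel edges. Labeling points by their residues preserves satisfiability. The gap is preserved because it holds in each copy.

For each map $h$ and each $z\in W$, form a *class* by taking from every copy $b$ the $h$-edge with tail $b+z$. By triangularity, coordinate $j$ of its head is $b_j$ plus a function of $b_1,\dots,b_{j-1}$. So both its tail and its head increase strictly with $b$ in lexicographic order.

The edges are thus partitioned into polynomially many monotone matchings, each with $|B|\ge|V|/3$ edges.

*Step 3: constantly many matchings.* We use the expander replacement of [24], in the order-preserving form of [14]. Take a monotone expander on $n'$ vertices, where $n'$ is at least the number of classes. Repeat the classes cyclically to obtain exactly $n'$ of them. This at most halves the gap; call the resulting bound $\gamma_2$.

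Use the vertex set $\{1,\dots,n'\}\times V$, ordered lexicographically. An edge $(u,u')$ of class $c$ becomes $((c,u),(c,u'))$. All these edges together form one monotone matching.

For each pair $(c,c')$ of the expander and each $u\in V$, add an equality edge $((c,u),(c',u))$. These form $d_0$ more monotone matchings. Satisfiability is preserved.

Given a labeling, assign to $u\in V$ the most frequent label among its $n'$ copies. Let $\Delta$ be the total number of copies whose labels differ from the assigned one.

Every other label occupies at most half the copies of $u$. By expansion, at least $\kappa\Delta$ equality edges are violated. Each vertex meets at most two of the remaining edges, so at least $\gamma_2n'|V|/3-2\Delta$ of those are violated. One of these two numbers is $\Omega(n'|V|)$, so the gap remains constant.

*Step 4: the formula.* Make a left and a right copy of the vertex set. Let each edge run from the left copy of its tail to the right copy of its head. Add the identity matching, with equality constraints.

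Making the right labels equal to the left labels affects at most $d_0+1$ old edges per violated identity edge. So the gap is still constant.

Encode each label by $q\log_2Q$ Boolean variables. For every edge and every pair of labels that violates it, write two copies of the clause excluding that pair. There are $O(1)$ clauses per edge, so the formula has a constant gap. The identity edges ensure that every variable occurs at least twice.

A variable track is specified by a side and a bit position, and is ordered by vertex. A clause track is specified by a matching, an excluded pair and a copy number, and is ordered along the matching. There are constantly many tracks, and the occurrences between any two form a monotone matching. This proves Theorem 3. ∎

## 7. Conclusions

Assuming P ≠ NP, a family of patterns admits an APTAS exactly when it avoids the pinwheel and the rainbow triangle. The same condition decides, unconditionally, whether its configuration LP is asymptotically exact. In the plane, the family studied in [4] is therefore the unique largest one with either property.

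The planar dichotomy also holds when items may be turned by a right angle. In Sections 3 and 4, let a leaf carry an item together with an orientation. The analysis of the pinwheel in Section 5.3 never uses the orientations in an arbitrary packing. We have not proved hardness with rotations for $d\ge3$.

Our bounds are qualitative. The exponent of the running time is very large, and $\varepsilon_0$ is not an improvement on the constant of [10]. It would be interesting to know which families have schemes that are also polynomial in $1/\varepsilon$. Our results do not determine the worst-case ratio between guillotine and unrestricted packings, a question raised in [4].

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. 1998. Proof verification and the hardness of approximation problems. *Journal of the ACM* 45:501–555.

[2] N. Bansal, J. Correa, C. Kenyon and M. Sviridenko. 2006. Bin packing in multiple dimensions: inapproximability results and approximation schemes. *Mathematics of Operations Research* 31:31–49.

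[3] N. Bansal and A. Khan. 2014. Improved approximation algorithm for two-dimensional bin packing. In *Proceedings of SODA*.

[4] N. Bansal, A. Lodi and M. Sviridenko. 2005. A tale of two dimensional bin packing. In *Proceedings of FOCS*.

[5] M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi and M. Sudan. 1996. Linearity testing in characteristic two. *IEEE Transactions on Information Theory* 42:1781–1795.

[6] J. Bourgain and A. Yehudayoff. 2013. Expansion in $SL_2(\mathbb R)$ and monotone expanders. *Geometric and Functional Analysis* 23:1–41.

[7] A. Caprara. 2008. Packing $d$-dimensional bins in $d$ stages. *Mathematics of Operations Research* 33:203–215.

[8] A. Caprara, H. Kellerer and U. Pferschy. 2003. Approximation schemes for ordered vector packing problems. *Naval Research Logistics* 50:58–69.

[9] A. Caprara, A. Lodi and M. Monaci. 2005. Fast approximation schemes for two-stage, two-dimensional bin packing. *Mathematics of Operations Research* 30:150–172.

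[10] M. Chlebík and J. Chlebíková. 2009. Hardness of approximation for orthogonal rectangle packing and covering problems. *Journal of Discrete Algorithms* 7:291–305.

[11] P. Damaschke. 1990. Induced subgraphs and well-quasi-ordering. *Journal of Graph Theory* 14:427–435.

[12] I. Dinur and O. Meir. 2011. Derandomized parallel repetition via structured PCPs. *Computational Complexity* 20:207–327.

[13] V. Dujmović, A. Sidiropoulos and D. R. Wood. 2015. Layouts of expander graphs. arXiv:1501.05020.

[14] Z. Dvir and A. Wigderson. 2010. Monotone expanders: constructions and applications. *Theory of Computing* 6:291–308.

[15] S. P. Fekete and J. Schepers. 2004. A combinatorial characterization of higher-dimensional orthogonal packing. *Mathematics of Operations Research* 29:353–368.

[16] W. Fernandez de la Vega and G. Lueker. 1981. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica* 1:349–355.

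[17] K. Friedl and M. Sudan. 1995. Some improvements to total degree tests. In *Proceedings of the 3rd Israel Symposium on Theory of Computing and Systems*. Corrected version: arXiv:1307.3975.

[18] T. Gallai. 1967. Transitiv orientierbare Graphen. *Acta Mathematica Academiae Scientiarum Hungaricae* 18:25–66.

[19] M. R. Garey, D. S. Johnson, G. L. Miller and C. H. Papadimitriou. 1980. The complexity of coloring circular arcs and chords. *SIAM Journal on Algebraic and Discrete Methods* 1:216–227.

[20] P. C. Gilmore and R. E. Gomory. 1965. Multistage cutting stock problems of two and more dimensions. *Operations Research* 13:94–120.

[21] C. Kenyon and E. Rémila. 2000. A near-optimal solution to a two-dimensional cutting stock problem. *Mathematics of Operations Research* 25:645–656.

[22] A. Khan, A. Maiti, A. Sharma and A. Wiese. 2021. On guillotine separable packings for the two-dimensional geometric knapsack problem. In *Proceedings of SoCG*. arXiv:2103.09735.

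[23] J. B. Kruskal. 1960. Well-quasi-ordering, the tree theorem, and Vazsonyi's conjecture. *Transactions of the American Mathematical Society* 95:210–225.

[24] C. H. Papadimitriou and M. Yannakakis. 1991. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences* 43:425–440.

[25] D. Seinsche. 1974. On a property of the class of $n$-colorable graphs. *Journal of Combinatorial Theory, Series B* 16:191–193.

[26] J. Vygen. 1995. NP-completeness of some edge-disjoint paths problems. *Discrete Applied Mathematics* 61:83–90.
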